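# Does Estimation Error Diversify? Fitting All Portfolios at Once in Non-linear Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a factor model, the fitted exposure of a portfolio is the average of the fitted exposures of its assets. This paper asks whether one non-linear fit can be minimax rate optimal for all equally weighted portfolios, from single assets to the whole market. With $J$ assets, $n$ periods, $d$ observed factors and smoothness $\beta$, such a fit exists if and only if $J=O(\min\{n,n^{d/(2\beta)}\})$. It cannot be computed asset by asset. For $J\le n^{2\beta/d}$, every asset-by-asset method, including one deep network per asset, loses a factor of order at least $J^{2\beta d/(2\beta+d)^2}$, even with independent errors. In the same range we determine the smallest loss among all methods, up to a logarithm. A semidefinite program is rate optimal for up to about $\min\{n,n^{2d/(4\beta+d)}\}$ assets, and low-degree polynomial estimators fail beyond that point.

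## 1 Introduction

Factor models are estimated on single assets, but they are used on portfolios. In the linear model the distinction is harmless. The average of the least squares loadings is the least squares loading of the average return, so estimation error diversifies together with idiosyncratic risk. With common regressors, joint generalized least squares gains nothing over fitting each equation alone (Zellner, 1962).

Caner and Daniele (2022) replace linear exposures by unknown smooth functions and fit one deep neural network to each asset. Building on Farrell et al. (2021) and Schmidt-Hieber (2020), they bound the error uniformly over assets. They then combine the fitted values and residuals into covariance matrices for portfolio choice.

A bound that is uniform over assets gives a diversified portfolio the same guarantee as a single stock. Yet a portfolio of $k$ assets has $k$ times less idiosyncratic variance, and a regression of its own return on the factors behaves as if there were $nk$ observations. Such direct regressions smooth different portfolios by different amounts. They therefore do not add up, and they do not define a covariance matrix. In this paper we ask whether a single fit of the assets can match the direct regression for every portfolio.

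Our first contribution is the answer. Such a fit exists exactly when
$$J=O\big(\min\{n,\;n^{d/(2\beta)}\}\big).$$
Whenever $J$ diverges, the fit for one asset must use the returns of the others. This holds even when the errors are independent and no relation between the exposure functions is assumed.

Our second contribution is the size of the unavoidable loss above the threshold. We find it, up to a logarithmic factor, for all $J\le n^{2\beta/d}$. This is the point beyond which smoothing no longer improves the rate for the market portfolio. There are up to three regimes, and in the last one joint estimation loses its advantage.

Our third contribution concerns computation. We give a semidefinite program that is rate optimal up to a second threshold, and we prove that low-degree polynomial estimators fail above it.

Two earlier papers are closest to ours. Derumigny and Schmidt-Hieber (2023) prove that the bias-variance trade-off in nonparametric estimation cannot be avoided. This is the mechanism behind our Theorem 1 on asset-by-asset estimators, and the related need to undersmooth before averaging is familiar from distributed regression (Zhang et al., 2015). These arguments do not settle the question for joint estimators, which escape the bound of Theorem 1. Bickel and Ritov (2003) ask whether a minimax estimator of one function can also be efficient for many $\sqrt n$-estimable functionals. Our question is in their spirit, but our targets are $2^J-1$ functions with different nonparametric rates.

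In other related work, Plassier et al. (2020) bound the error of least squares uniformly over many responses with one common feature map. Forecast reconciliation (Wickramasuriya et al., 2019) finds the best linear way to make unbiased forecasts add up. Goulet Coulombe and Göbel (2023) argue that portfolios are easier targets for machine learning than single stocks. As far as we know, the thresholds and rates in Theorems 2–4 are new.

Section 2 sets up the model and the benchmark. Section 3 treats asset-by-asset estimators, Section 4 contains the main theorem, and Section 5 covers larger markets. Section 6 turns to additive models, Section 7 to computation, and Section 8 concludes. All proofs are in the Appendix.

## 2 The Non-linear Factor Model

The return of asset $j=1,\dots,J$ in period $i=1,\dots,n$ is
$$Y_{j,i}=f_j(X_i)+u_{j,i},$$
where the factors $X_i$ are observed, $n\ge3$, and $J$ may depend on $n$.

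**Assumption 1.** The $X_i$ are iid on $[-1,1]^d$, with a density bounded away from zero and infinity. The vectors $u_i=(u_{1,i},\dots,u_{J,i})'$ are iid $N(0,\Sigma_u)$ and independent of the factors. The matrix $\Sigma_u$ is unknown, and its largest eigenvalue is at most one.

**Assumption 2.** Each $f_j$ belongs to $\mathcal W^{\beta,\infty}([-1,1]^d)$, the set of functions whose weak derivatives of orders $0,\dots,\beta$ are bounded by one. The positive integers $\beta$ and $d$ are fixed.

Assumption 2 is the smoothness condition of Caner and Daniele (2022). Our errors are Gaussian with bounded eigenvalues, but we need no sparsity of $\Sigma_u$ and no condition on factor strength. Every lower bound below holds already when $\Sigma_u=I_J$ is known.

Let $Y$, $F$ and $U$ be the $J\times n$ matrices with entries $Y_{j,i}$, $f_j(X_i)$ and $u_{j,i}$, and let $F_j$ be row $j$ of $F$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Constants $c,C>0$ depend only on $\beta$, $d$ and the density bounds, and may change from line to line. Put
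$$\gamma=\frac{2\beta}{d},\qquad \nu=\frac{\gamma}{1+\gamma},\qquad J_*=n^{1/\gamma},\qquad m_k=\min\{(nk)^{1-\nu},\,n\}.$$

### 2.1 Approximation

**Lemma 1.** There are a constant $A$ and an orthonormal basis of $\mathbb R^n$, depending only on the factors, with the following property. If $P_m$ is the projection on the first $\lfloor m\rfloor$ basis vectors, then $F$ lies in the closed convex set
$$\mathcal F=\Big\{G\in\mathbb R^{J\times n}:\ \max_j\|G_j(I-P_m)\|^2\le Anm^{-\gamma}\ \text{ for all } m\in[1,n]\Big\}.$$

The basis consists of orthonormalized piecewise polynomials evaluated at the factors.

### 2.2 Estimation Risk of a Portfolio

A set $S$ of $k\ge1$ assets defines an equally weighted portfolio and a unit vector $\tau_S=k^{-1/2}1_S$. For a matrix $\hat F$ of fitted values, its loss is
$$L_S(\hat F)=\frac1n\sum_{i=1}^n\Big[\frac1k\sum_{j\in S}(\hat F_{j,i}-F_{j,i})\Big]^2=\frac{\|\tau_S'(\hat F-F)\|^2}{nk}.$$
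For $k=1$ this is the in-sample loss used by Caner and Daniele (2022). It is also the mean squared error of the portfolio's residuals. Define
$$R_k(\hat F)=\max_{|S|=k}\ \sup\ E\,L_S(\hat F),$$
where the supremum is over all $f_1,\dots,f_J$ and $\Sigma_u$ allowed by Assumptions 1 and 2. The benchmark is the rate of Stone (1982) at noise variance $1/k$, capped by the error of the raw portfolio return.

**Lemma 2.** Under Assumptions 1 and 2, for $1\le k\le J$,
$$\inf_{\hat F}R_k(\hat F)\asymp r_k:=\frac{m_k}{nk}=\min\Big\{(nk)^{-\nu},\frac1k\Big\}.$$

The rate is attained by $YP_{m_k}$, so $m_k$ is the number of basis functions appropriate to a portfolio of size $k$. To compare one fit with all these benchmarks, define its *efficiency loss*
$$\rho(\hat F)=\max_{1\le k\le J}\frac{R_k(\hat F)}{r_k},\qquad \rho^*=\inf_{\hat F}\rho(\hat F).$$
Our question is whether $\rho^*$ stays bounded. We also use the random variable
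$$\Gamma(\hat F)=\max_{S\neq\emptyset}\frac{L_S(\hat F)}{r_{|S|}},$$
which covers portfolios chosen after seeing the data. Clearly $\rho(\hat F)\le\sup E\,\Gamma(\hat F)$.

## 3 Asset-by-Asset Estimators

An estimator is *asset-by-asset* if each row $\hat F_j$ is a function of the factors and of $Y_{j,1},\dots,Y_{j,n}$ only. Architecture, penalty and stopping rule may differ across assets and may be tuned on the asset's own returns. Let $\rho^{\rm sep}$ be the infimum of $\rho(\hat F)$ over these estimators.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(i) Every asset-by-asset estimator with $R_1(\hat F)\le c$ satisfies
$$R_k(\hat F)\ge c\,[\,nR_1(\hat F)\,]^{-\gamma}\qquad\text{for all }k\le J.$$

(ii) If $J\le n^\gamma$, then $\rho^{\rm sep}\asymp J^{\nu(1-\nu)}$.

Remarks on Theorem 1.

1. If the estimator is rate optimal for single assets, part (i) gives $R_k\gtrsim r_1$ for every $k$. Its worst-case error on the whole market is then of the same order as on one stock, because the smoothing bias can be common to all assets.

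2. The bound in (ii) is attained by undersmoothing every asset. The exponent equals $2\beta d/(2\beta+d)^2$.

## 4 Joint Estimators

### 4.1 Estimator

Put $h_k=k\log(eJ/k)$, so that there are at most $e^{h_k}$ portfolios of size $k$. For a $J\times n$ matrix $H$, define
$$T(H)=\max_{1\le k\le J}\ \max_{|S|=k}\ \frac{\|\tau_S'HP_{m_k}\|^2}{m_k+h_k},$$
and let
$$\tilde F\in\operatorname*{argmin}_{G\in\mathcal F}T(Y-G).\tag{1}$$
The criterion examines the residual of each portfolio with the number of basis functions appropriate to its size. This is a minimum distance estimator in the tradition of Yatracos (1985).

### 4.2 Main Theorem

**Theorem 2.** Let Assumptions 1 and 2 hold.

(i) For all $n$ and $J$,
$$\sup E\,\Gamma(\tilde F)\le C\Big(1+\frac{J}{m_J}\Big),\qquad\text{where}\quad \frac J{m_J}=\max\Big\{\Big(\frac J{J_*}\Big)^{\nu},\frac Jn\Big\}.$$

(ii) If $n\to\infty$ and $J/\min\{n,J_*\}\to\infty$, then $\rho^*\to\infty$.

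Hence one fit is rate optimal for all equally weighted portfolios if and only if $J=O(\min\{n,J_*\})$.

Remarks on Theorem 2.

1. The threshold has no logarithmic factor. It says that the number of assets must not exceed the order of $m_J$, the number of basis functions appropriate to the market portfolio.

2. Part (i) allows the portfolio to depend on the data, whereas part (ii) uses only long-only portfolios fixed in advance. The threshold is thus the same for both requirements.

3. For $\beta>d/2$, greater smoothness lowers the threshold. Estimation becomes easier, but the benchmark becomes harder to match.

4. The obstruction is a weak factor. The proof places a small, rapidly varying common exposure in a group of assets. It is visible in the portfolio that matches the group, but it cannot be reliably detected when the group is unknown. An estimator that reproduces it must also fit too much noise when there is no signal.

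### 4.3 General Weights and Residuals

Equal weights make the benchmark exact, but the guarantee extends to all weights.

**Corollary 1.** For every $\hat F$, and simultaneously for all $w\in\mathbb R^J$,
$$\frac1n\|w'(\hat F-F)\|^2\le C\,\Gamma(\hat F)\,\|w\|_1^{2(1-\nu)}\Big(\frac{\|w\|^2}{n}\Big)^{\nu}.\tag{2}$$

Remarks on Corollary 1.

1. The bound applies to estimated minimum variance weights. An optimal error bound that is only uniform over assets yields $\|w\|_1^2\,n^{-\nu}$. Below the threshold, $\tilde F$ improves on this by the factor $(\|w\|^2/\|w\|_1^2)^{\nu}$.

2. Let $\hat\Sigma^f$ be the sample covariance matrix of the fitted values, and $\bar\Sigma^f$ that of the true values. By the triangle inequality, (2) bounds $[(w'\hat\Sigma^fw)^{1/2}-(w'\bar\Sigma^fw)^{1/2}]^2$. The same holds for the second moment matrices of the residuals and the errors.

3. Below the threshold, (2) gives $n^{-1}E\|\tilde F-F\|^2\le CJ^{1-\nu}n^{-\nu}$ in spectral norm. For a rate optimal asset-by-asset fit, Theorem 1 shows that this quantity is at least of order $Jn^{-\nu}$ in the worst case. When $J\gg n^\nu$, its residuals can therefore contain a common component of diverging size.

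## 5 Efficiency Loss in Larger Markets

If $J\le\min\{J_*,n^\gamma\}$, then also $J\le n$, and Theorem 2 gives $\rho^*\asymp1$. The next theorem covers the rest of the range $J\le n^\gamma$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $J_*\le J\le n^\gamma$. Define
$$\bar\rho=\min\Big\{\Big(\frac J{J_*}\Big)^{\nu/2},\ \Big(\frac J{m_1}\Big)^{\nu/(2+\nu)},\ J^{\nu(1-\nu)}\Big\}.$$
Then
$$c\,\bar\rho\le\rho^*\le C\,\bar\rho\,\log(e\bar\rho).$$

Remarks on Theorem 3.

1. In this range, Theorem 2(i) gives only $(J/J_*)^\nu$. The improvement comes from leaving the returns unsmoothed along a few estimated common directions at each resolution.

2. When the third term is smallest, $\rho^*\asymp\rho^{\rm sep}$, and joint estimation no longer improves the rate.

3. Table 1 evaluates the exponents in two cases.

*Table 1: Exponent of $n$ in the efficiency loss when $J=n^x$ and $\beta=2$.*

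| Factors | Range of $x$ | Asset by asset | Best estimator |
|---|---|---|---|
| $d=3$ | $[0,3/4]$ | $12x/49$ | $0$ |
| | $[3/4,4/3]$ | $12x/49$ | $\frac27(x-\frac34)$ |
| $d=1$ | $[0,1/4]$ | $4x/25$ | $0$ |
| | $[1/4,3/8]$ | $4x/25$ | $\frac25(x-\frac14)$ |
| | $[3/8,5/11]$ | $4x/25$ | $\frac27(x-\frac15)$ |
| | $[5/11,4]$ | $4x/25$ | $4x/25$ |

## 6 Additive Non-linear Factor Models

Suppose that Assumption 2 is replaced by
$$f_j(x)=\sum_{l=1}^d f_{j,l}(x_l),\qquad f_{j,l}\in\mathcal W^{\beta,\infty}([-1,1]).$$

**Corollary 2.** In the additive model, Lemmas 1 and 2, Theorems 1–3, Corollary 1 and Theorem 4 below hold with $\gamma=2\beta$.

The threshold is now $n^{1/(2\beta)}$ for every $d$. Consider the sparse network estimator of Caner and Daniele (2022), and take $\Sigma_u=I_J$. Their Theorem 5(i), which extends Schmidt-Hieber (2020), bounds its single-asset risk by $Cn^{-2\beta/(2\beta+1)}\log^3n$. By our Theorem 1(i), any asset-by-asset estimator with this guarantee over the class satisfies, for large $n$,
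$$R_k\ge c\,n^{-2\beta/(2\beta+1)}(\log n)^{-6\beta}\qquad\text{for all }k\le J.$$
Diversification can improve its worst-case error only by a power of $\log n$.

## 7 Implementation

Problem (1) is convex, but its criterion involves $2^J-1$ portfolios. We replace the maximum over portfolios by the dual form of the sparse principal component relaxation of d'Aspremont et al. (2007), as used by Berthet and Rigollet (2013). Minimize $\lambda$ over $G\in\mathcal F$ and symmetric matrices $N_1,\dots,N_J$, subject to
$$(Y-G)P_{m_k}(Y-G)'\preceq\lambda m_kI_J+N_k,\qquad \|N_k\|_\infty\le\frac{\lambda m_k}{k},\qquad k=1,\dots,J.\tag{3}$$
By Schur complements, this is a semidefinite program of size polynomial in $n$ and $J$. Let $\hat F^{\rm sdp}$ be an optimal $G$.

For the converse, say that an estimator has *degree $K$* if its entries are polynomials of degree at most $K$ in the returns. The coefficients may depend arbitrarily on the factors.

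**Theorem 4.** Let Assumptions 1 and 2 hold.

(i) If $J\le\min\{n,(n^2/\log n)^{1/(2\gamma+1)}\}$, then $\sup E\,\Gamma(\hat F^{\rm sdp})\le C$.

(ii) Let $1\le K\le J$, where $K$ may depend on $n$. If $n\to\infty$ and $J/\min\{n,(Kn^2)^{1/(2\gamma+1)}\}\to\infty$, then $\rho(\hat F)\to\infty$ for every sequence of estimators of degree $K$.

Remarks on Theorem 4.

1. When $K$ is a power of $\log n$, the two parts meet at $\min\{n,n^{2d/(4\beta+d)}\}$, up to logarithms. This lies below the threshold of Theorem 2 exactly when $\beta>d/4$. For $d=3$ and $\beta=2$, the two thresholds are $n^{6/11}$ and $n^{3/4}$.

2. Failure of low-degree polynomials is commonly read as evidence of computational hardness (Kunisky et al., 2019). Part (ii) does not prove that every polynomial-time method fails.

## 8 Conclusions

Non-linear exposures can be estimated so that their errors diversify at the optimal rate in every equally weighted portfolio. This requires a joint fit, and it is possible exactly when $J=O(\min\{n,n^{d/(2\beta)}\})$. The impossibility above this threshold applies to all estimators, including networks with shared layers.

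Our results concern in-sample risk under Gaussian errors. We have not determined whether the logarithm in Theorem 3 is needed, nor the exact order of $\rho^*$ when it diverges and $J>n^\gamma$.

## Appendix

## A Proofs

Since $L_S/r_k=\|\tau_S'(\hat F-F)\|^2/m_k$, we compare $\|\tau_S'(\hat F-F)\|^2$ with $m_k$. We use repeatedly that $1/\nu=1+1/\gamma$, that $m_k$ is nondecreasing, and that $m_k^{1+\gamma}\le nk$. For $k\le n^\gamma$,
$$m_k^{1+\gamma}=nk,\qquad m_k=m_1k^{1-\nu}=J_*(k/J_*)^{1-\nu},\qquad k/m_k=(k/J_*)^\nu.\tag{A.1}$$
Upper bounds are proved conditionally on the factors. All projections are orthogonal, and minimizers are chosen measurably.

### A.1 Preliminary Results

**Proof of Lemma 1.** Divide $[-1,1]^d$ into $2^{ld}$ equal cubes. Let $\mathcal V_l\subset\mathbb R^n$ consist of the values at $X_1,\dots,X_n$ of the functions that are polynomials of degree less than $\beta$ on each cube. These spaces are nested, and $\dim\mathcal V_l\le D_02^{ld}$ for an integer $D_0=D_0(\beta,d)$. By Taylor's theorem, the squared distance from $F_j$ to $\mathcal V_l$ is at most $Cn2^{-2l\beta}$.

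Choose an orthonormal basis of $\mathcal V_0$, extend it successively to $\mathcal V_1,\mathcal V_2,\dots$, and complete it to $\mathbb R^n$. For $m\ge D_0$, take the largest $l$ with $D_02^{ld}\le m$. The range of $P_m$ contains $\mathcal V_l$, and $2^{-2l\beta}\le Cm^{-\gamma}$. For $m<D_0$, use $\|F_j\|^2\le n$. **Q.E.D.**

By the triangle inequality, for $G\in\mathcal F$ and $|S|=k$,
$$\|\tau_S'(G-F)(I-P_m)\|^2\le4Aknm^{-\gamma},\qquad \|\tau_S'(G-F)(I-P_{m_k})\|^2\le4Am_k.\tag{A.2}$$
The second bound follows from the first if $m_k<n$. If $m_k=n$, its left side is zero.

We use three standard Gaussian inequalities. Let $\Pi$ and $\Pi_0$ be fixed projections on subspaces of $\mathbb R^n$ and $\mathbb R^J$, of ranks at most $a$ and $a_0$. Let $v\in\mathbb R^n$ be a fixed unit vector. Since $\Sigma_u\preceq I_J$, for $x>0$,
$$P\big(\|\tau_S'U\Pi\|>\sqrt a+x\big)\le e^{-x^2/2},\tag{A.3}$$
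$$P\big(\|\Pi_0U\Pi\|>\sqrt{a_0}+\sqrt a+x\big)\le e^{-x^2/2},\tag{A.4}$$
$$P\big(\big|\|Uv\|^2-\operatorname{tr}\Sigma_u\big|>2\sqrt{Jx}+2x\big)\le2e^{-x}.\tag{A.5}$$
The first is Gaussian concentration. The others follow from Theorem II.13 of Davidson and Szarek (2001) and Lemma 1 of Laurent and Massart (2000).

**Lemma A.1.** For $k=1,\dots,J$, let $\Pi_k$ be a fixed projection of rank at most $a_k$, where $a_k\ge1$. Then
$$E\max_k\max_{|S|=k}\frac{\|\tau_S'U\Pi_k\|^2}{a_k+h_k}\le C.$$

**Proof.** Let $z\ge2$. By (A.3) and $h_k\ge k$, the maximum exceeds $(1+z)^2$ with probability at most
$$\sum_ke^{h_k}e^{-z^2(a_k+h_k)/2}\le e^{-z^2/2}\sum_ke^{-k}\le e^{-z^2/2}.$$
Integrating this tail bound gives the claim. **Q.E.D.**

The next lemma supplies the functions used in all lower bounds.

**Lemma A.2.** There are constants $c_0,C_0>0$ such that, for every $m\in[1,n]$, there exist functions $\phi_1,\dots,\phi_M$ with disjoint supports and values in $[0,1]$ that have the following properties. Write $g_\epsilon=\sum_l\epsilon_l\phi_l$ for $\epsilon\in\{-1,1\}^M$, and $p_l=\sum_i\phi_l(X_i)^2$, so that $\sum_lp_l\le n$.

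(i) If $\delta^2\le c_0m^{-\gamma}$, then $\delta g_\epsilon$ satisfies Assumption 2.

(ii) The event $\Omega=\{\sum_lp_l^2\le C_0n^2/m\}$ satisfies $E[1_\Omega\sum_lp_l]\ge c_0n$.

(iii) Let $\epsilon$ be uniform, let $\theta=\sqrt{a/n}\,(g_\epsilon(X_i))_{i\le n}$ with $a>0$, and let $z$ be $\theta$ plus an independent $N(0,I_n)$ vector. Then
$$c_0a\le E\|\theta\|^2\le a,\qquad E\|E(\theta\mid X,z)\|^2\le Ca^2/m.$$

**Proof.** Divide $[-1,1]^d$ into $M=\lceil m^{1/d}\rceil^d$ equal cubes. Place in the interior of each a rescaled copy $\phi_l$ of one fixed nonzero smooth bump with values in $[0,1]$. Derivatives of $g_\epsilon$ up to order $\beta$ are bounded by $Cm^{\beta/d}$, which gives (i).

The lower bound on the density gives $E\sum_lp_l\ge cn$. Each $p_l$ is at most the number of observations in its cube, and each cube has probability at most $C/m$. Hence
$$E\sum_lp_l^2\le n+Cn^2/m\le Cn^2/m.$$
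By Markov's inequality, $P(\Omega^c)\le c/2$ for large $C_0$. This gives (ii) and the first claim in (iii).

Put $\delta^2=a/n$ and $x_l=\delta^2p_l$. Because the supports are disjoint,
$$E(\epsilon_l\mid X,z)=\tanh\Big(\delta\sum_i\phi_l(X_i)z_i\Big).$$
Given $X$ and $\epsilon$, the argument is $N(\epsilon_lx_l,x_l)$. Given $X$, the second moment of the hyperbolic tangent is therefore at most $\min\{1,x_l+x_l^2\}\le2x_l$. Thus $E\|E(\theta\mid X,z)\|^2\le2E\sum_lx_l^2\le Ca^2/m$. **Q.E.D.**

**Proof of Lemma 2.** By (A.2) with $G=0$, the estimator $YP_{m_k}$ satisfies $E\|\tau_S'(YP_{m_k}-F)\|^2\le(1+4A)m_k$.

For the lower bound, take $\Sigma_u=I_J$, $m=m_k$ and $a=\kappa m_k$, with a small constant $\kappa$. Set $f_j=\sqrt{a/(nk)}\,g_\epsilon$ for $j\in S$, and $f_j=0$ otherwise. This is admissible because $m_k^{1+\gamma}\le nk$. The vector $z=\tau_S'Y$ is sufficient given $X$, and $\theta=\tau_S'F$ is as in Lemma A.2(iii). The Bayes risk for $\theta$ is at least $c_0a-Ca^2/m_k\ge cm_k$. **Q.E.D.**

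### A.2 Asset-by-Asset Estimators

**Proof of Theorem 1.** (i) Write $R_k=R_k(\hat F)$, and put $m=nR_1/\kappa$ with a small constant $\kappa$. Lemma 2 gives $m\ge m_1$, and $m\le n$ provided $R_1\le\kappa$. Let $a=\kappa nm^{-\gamma}$, so that $a\le\kappa m$.

Take $\Sigma_u=I_J$ and give all assets the same function $\sqrt{a/n}\,g_\epsilon$, with $\epsilon$ uniform. Every row of $F$ equals the vector $\theta$ of Lemma A.2(iii), and
$$E\|\hat F_j\|^2\le2nR_1+2a\le4\kappa m.$$
Since $\hat F_j$ is a function of $(X,Y_j)$,
$$E\langle\hat F_j,\theta\rangle=E\langle\hat F_j,E(\theta\mid X,Y_j)\rangle\le C\sqrt\kappa\,a.$$
Consequently, for $|S|=k$ and small $\kappa$,
$$nR_k\ge E\|\theta\|^2-\frac2k\sum_{j\in S}E\langle\hat F_j,\theta\rangle\ge\frac{c_0a}{2}.$$
This proves (i).

(ii) Write $\rho=\rho(\hat F)$. If $R_1>\kappa$, then $\rho\ge\kappa n^\nu\ge\kappa J^{1-\nu}$, which suffices. Otherwise (i) gives
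$$\rho r_J\ge c(\rho m_1)^{-\gamma}=c\rho^{-\gamma}r_1.$$
As $r_1/r_J=J^\nu$, we obtain $\rho\ge cJ^{\nu(1-\nu)}$.

Conversely, let $t=J^{\nu(1-\nu)}$ and $q=tm_1\le m_J$. The estimator $YP_q$ is asset-by-asset, and
$$E\|\tau_S'(YP_q-F)\|^2\le q+Aknq^{-\gamma}\le tm_k+Am_k(m_J/q)^\gamma=(1+A)tm_k.$$
**Q.E.D.**

### A.3 A Lower Bound for All Estimators

The following lemma combines a change of measure, as in the constrained risk inequality of Brown and Low (1996), with a second moment calculation of the kind used in sparse principal component detection (Berthet and Rigollet, 2013). The likelihood ratio is weighted by the signal. This converts a bound on detection into a bound on the variance of the fit.

**Lemma A.3.** For every estimator $\hat F$, every integer $1\le k\le J$ and every $m\in[1,n]$,
$$\rho(\hat F)\ge c\min\Big\{\frac m{m_1},\ \frac{knm^{-\gamma}}{m_k},\ \frac{\sqrt{mJ}}{m_k},\ \frac k{m_k}\Big\}.\tag{A.6}$$
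If $\hat F$ has degree $K\ge1$ and $k^2\ge KJ$, the last term may be omitted, with $c$ independent of $K$.

**Proof.** Write $\rho=\rho(\hat F)$, which we may assume finite, and take $\Sigma_u=I_J$.

*Step 1: the prior.* For a small constant $\kappa$, put
$$D=\kappa\min\{knm^{-\gamma},\sqrt{mJ},k\},\qquad \delta^2=\frac D{nk}.$$
Form $k$ disjoint blocks of $B=\lfloor J/k\rfloor$ assets. Independently in each block, choose one asset uniformly and give it a uniform random sign. This defines $b\in\{-1,0,1\}^J$ with $k$ nonzero entries. Set $f_j=\delta b_jg_\epsilon$, with $\epsilon$ uniform and independent of $b$. By Lemma A.2 these functions are admissible, and $E[1_\Omega\|F\|_{\rm F}^2]\ge c_0D$.

Let $w=b/\sqrt k$, and let $S_+$ and $S_-$ be the sets where $b$ is positive and negative. Omitting the term of an empty set, the Cauchy–Schwarz inequality gives
$$\|w'(\hat F-F)\|^2\le\|\tau_{S_+}'(\hat F-F)\|^2+\|\tau_{S_-}'(\hat F-F)\|^2.$$
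For each fixed $(b,\epsilon)$, the right side has mean at most $2\rho m_k$. Since $F=ww'F$, the left side is at least $\|F\|_{\rm F}^2-2\langle\hat F,F\rangle$. Therefore
$$2\rho m_k\ge c_0D-2E[1_\Omega\langle\hat F,F\rangle].\tag{A.7}$$

*Step 2: change of measure.* Let $E_0$ denote expectation when all $f_j$ vanish, and let $E_\pi$ denote the average over $(b,\epsilon)$. Given the factors, the likelihood ratio is $\mathcal L_F=\exp(\langle F,Y\rangle-\|F\|_{\rm F}^2/2)$.

Let $F^\circ$ be built from an independent copy $(b^\circ,\epsilon^\circ)$ and the same factors, and put $Z=\langle F,F^\circ\rangle$. For fixed $F$ and $F^\circ$, the null expectation of $\mathcal L_F\mathcal L_{F^\circ}$ is $e^Z$. Also $E_0\|\hat F\|_{\rm F}^2\le J\rho m_1$. Hence
$$E[1_\Omega\langle\hat F,F\rangle]=E_0\big[1_\Omega\langle\hat F,E_\pi(F\mathcal L_F)\rangle\big]\le(J\rho m_1)^{1/2}\big(E[1_\Omega Ze^Z]\big)^{1/2}.\tag{A.8}$$

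*Step 3: the second moment.* Fix factors in $\Omega$. We have $Z=\delta^2WV$, where $W=b'b^\circ$ and $V=\sum_l\epsilon_l\epsilon_l^\circ p_l$ are independent and symmetric. Put $\omega=k/B\in[k^2/J,2k^2/J]$ and $v=\sum_lp_l^2$. For $|x|\le1$,
$$Ee^{xW}=\Big(1+\frac{\cosh x-1}B\Big)^k\le e^{\omega x^2}.\tag{A.9}$$
The even moments of $V$ are at most those of $N(0,v)$. Moreover,
$$\chi:=\omega\delta^4v\le\frac{2C_0D^2}{mJ}\le2C_0\kappa^2.$$
As $|2\delta^2V|\le2D/k\le1$, inequality (A.9) gives, for small $\kappa$,
$$Ee^{2Z}\le Ee^{4\omega\delta^4V^2}\le(1-8\chi)^{-1/2}\le1+8\chi.$$
By symmetry,
$$E[Ze^Z]=E[Z\sinh Z]\le E\sinh^2Z=\tfrac12(Ee^{2Z}-1)\le4\chi.$$
Substituting in (A.8) and (A.7) yields
$$2\rho m_k\ge D\big(c_0-C\sqrt{\rho m_1/m}\big).\tag{A.10}$$
Thus either $\rho\ge cm/m_1$ or $\rho\ge cD/m_k$, which is (A.6).

*Step 4: polynomial estimators.* Now take $D=\kappa\min\{knm^{-\gamma},\sqrt{mJ}\}$. Step 1 and the bound on $\chi$ are unchanged. In (A.8), we may replace $\mathcal L_F$ by its projection on polynomials of degree at most $K$.

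As in Kunisky et al. (2019), the Hermite expansion $\mathcal L_F=\sum_\alpha F^\alpha \mathrm{He}_\alpha(Y)/\alpha!$ shows that this replaces $e^Z$ by $\sum_{r=0}^KZ^r/r!$. Odd moments of $Z$ vanish, so it remains to bound the sum of $EZ^{2r}/(2r-1)!$ over $1\le r\le(K+1)/2$.

For these $r$ we have $r\le K\le\omega$. Taking $x=\sqrt{r/\omega}$ in (A.9) gives
$$EW^{2r}\le(2r)!\,x^{-2r}E\cosh(xW)\le(2r)!\,(e\omega/r)^r.$$
Also $EV^{2r}\le(2rv)^r$. The sum is therefore at most $\sum_{r\ge1}2r(2e\chi)^r\le C\chi$ for small $\kappa$, and (A.10) follows again. **Q.E.D.**

### A.4 The Main Theorem

**Proof of Theorem 2.** (i) The function $T^{1/2}$ is a seminorm. Its terms with $k=1$ control $G_jP_{m_1}$, and membership in $\mathcal F$ controls $G_j(I-P_{m_1})$. Hence the minimum in (1) is attained.

Since $F\in\mathcal F$, we have $T(Y-\tilde F)\le T(U)$, and so $T(\tilde F-F)\le4T(U)$. Together with (A.2), this gives, for $|S|=k$,
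$$\|\tau_S'(\tilde F-F)\|^2\le4T(U)(m_k+h_k)+4Am_k.$$
Lemma A.1 gives $ET(U)\le C$. Finally, $m_J/m_k\le(J/k)^{1-\nu}$ implies
$$\frac{h_k}{m_k}\le\frac J{m_J}\Big(\frac kJ\Big)^\nu\log\frac{eJ}k\le C\frac J{m_J}.$$

(ii) Fix $t\ge1$, and apply Lemma A.3 with $k=J$ and $m=m_Jt^{-1/\gamma}$. The second term in (A.6) is at least $t$. The other three diverge, because $m_J/m_1\to\infty$ and $J/m_J\to\infty$. Hence $\liminf\rho^*\ge ct$ for every $t$.

The final statement follows from (i), and from (ii) applied along a subsequence. **Q.E.D.**

**Proof of Corollary 1.** By splitting $w$ into positive and negative parts, we may assume $w\ge0$ and $w\ne0$. Write $w=\int_0^\infty1_{S(x)}\,dx$, where $S(x)=\{j:w_j>x\}$. By the definition of $\Gamma$,
$$\|1_S'(\hat F-F)\|\le(\Gamma(\hat F)\,m_1)^{1/2}|S|^{1-\nu/2}.$$
Use $|S(x)|\le\|w\|_1/x$ below $x_0=\|w\|^2/\|w\|_1$, and $|S(x)|\le\|w\|^2/x^2$ above it. This gives
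$$\int_0^\infty|S(x)|^{1-\nu/2}dx\le\Big(\frac2\nu+\frac1{1-\nu}\Big)\|w\|_1^{1-\nu}\|w\|^\nu.$$
The triangle inequality and $m_1/n=n^{-\nu}$ yield (2). **Q.E.D.**

### A.5 Larger Markets

**Proof of Theorem 3.** Put $t=\bar\rho\ge1$. The hypothesis implies $\gamma\ge1$, and (A.1) holds for all $k\le J$. By the definition of $t$,
$$J\ge J_*t^{2/\nu},\qquad J\ge m_1t^{1+2/\nu},\qquad J\ge t^{1/(\nu(1-\nu))},\tag{A.11}$$
with equality in at least one place.

*Step 1: the lower bound.* Take
$$k=\big\lceil\max\{J_*t^{1/\nu},\,t^{1/(\nu(1-\nu))}\}\big\rceil\le J,\qquad m=m_kt^{-1/\gamma}.$$
By (A.1), the first, second and fourth terms in (A.6) are at least $t$. In particular $m\in[1,n]$. Also $m_k\le2\max\{J_*t^{1/\gamma},m_1t^{1/\nu}\}$, so (A.11) gives
$$\frac{mJ}{m_k^2}=\frac{Jt^{-1/\gamma}}{m_k}\ge\frac{t^2}2.$$
Hence $\rho^*\ge ct$.

*Step 2: parameters for the upper bound.* If the third inequality in (A.11) is an equality, Theorem 1(ii) finishes the proof. Otherwise, put
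$$q=tm_1,\qquad q_*=\max\{J_*,q\},\qquad \bar m=m_Jt^{-1/\gamma},\qquad k_1=J_*t^{1/\nu}.$$
Then $J=q_*t^{2/\nu}$ and $q_*\le tJ_*$. The third inequality in (A.11) gives $q\le\bar m$. Since $(nJ_*)^{1-\nu}=J_*$, we also have $\bar m=(nq_*)^{1-\nu}t^{1/\gamma}\le J_*t^{1+1/\gamma}$. In summary,
$$q\le\bar m\le k_1\le J,\qquad \bar m\le n,\qquad J/k_1\le t^{1+1/\nu}.\tag{A.12}$$

For each integer $\ell\ge0$ with $\mu_\ell:=2^\ell q<\bar m$, define
$$\Delta_\ell=P_{\min\{2\mu_\ell,\bar m\}}-P_{\mu_\ell},\qquad q_\ell=\lfloor q2^{-\ell\gamma/2}\rfloor,\qquad \Lambda_\ell=AnJq^{-1-\gamma}2^{-\ell\gamma/2}+\sqrt{\mu_\ell J}.$$
Discard any $\ell$ with $\Delta_\ell=0$. Maxima over an empty set of indices are zero.

Let $\mathcal Q$ be the compact set of projections $Q=P_q+\sum_\ell Q_\ell$, where $Q_\ell$ projects on a subspace of the range of $\Delta_\ell$ of dimension $\min\{q_\ell,\operatorname{rank}\Delta_\ell\}$. Every $Q\in\mathcal Q$ has rank at most $Cq$ and satisfies $Q\preceq P_{\bar m}$.

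*Step 3: the estimator.* Let $\hat\sigma_\ell$ be the minimum of $\|Yv\|^2$ over unit vectors $v$ in the range of $\Delta_\ell$. Let $\Psi(G,Q)$ be the largest of the four quantities
$$T(Y-G),\qquad \max_S\frac{\|\tau_S'(Y-G)Q\|^2}{q+h_{|S|}},$$
$$\max_\ell\frac{\|G(\Delta_\ell-Q_\ell)\|^2}{\Lambda_\ell},\qquad \max_\ell\frac{\|Y(\Delta_\ell-Q_\ell)\|^2-\hat\sigma_\ell}{\Lambda_\ell}.$$
Let $(\hat G,\hat Q)$ minimize $\Psi$ over $\mathcal F\times\mathcal Q$, with minimum value $\hat\Psi$. The estimator is
$$\hat F=\hat G+(Y-\hat G)\hat Q.$$

*Step 4: the noise within each block.* We claim that there is a random variable $\zeta\ge0$ with $E\zeta\le C$ such that, for all $\ell$ and all unit vectors $v$ in the range of $\Delta_\ell$,
$$\tfrac12\|Fv\|^2-\zeta\Lambda_\ell\le\|Yv\|^2-\operatorname{tr}\Sigma_u\le\tfrac32\|Fv\|^2+\zeta\Lambda_\ell.\tag{A.13}$$
Let $\Pi_\ell$ project on the column space of $F\Delta_\ell$. Then
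$$2|\langle Fv,Uv\rangle|\le\tfrac12\|Fv\|^2+2\|\Pi_\ell U\Delta_\ell\|^2.$$
So (A.13) holds with
$$\zeta=\max_\ell\frac{2\|\Pi_\ell U\Delta_\ell\|^2+\sup_v\big|\|Uv\|^2-\operatorname{tr}\Sigma_u\big|}{\sqrt{\mu_\ell J}}.$$

Both $\Pi_\ell$ and $\Delta_\ell$ have rank at most $2\mu_\ell$, and $\mu_\ell\le J$. The supremum over $v$ is at most twice the maximum over a $1/4$-net with at most $9^{2\mu_\ell}$ points. For $z\ge10$, apply (A.4) with $x=\sqrt{z\mu_\ell}$, and apply (A.5) on the net with $x=z\mu_\ell$. This gives
$$P(\zeta>Cz)\le3\sum_\ell e^{-z\mu_\ell/2}.$$
Since $\mu_\ell\ge2^\ell$, the claim follows.

*Step 5: the minimum value.* Let $Q^*\in\mathcal Q$ use the leading right singular vectors of $F\Delta_\ell$ in each block. It does not depend on $U$, and
$$\|F(\Delta_\ell-Q_\ell^*)\|^2\le\frac{\|F\Delta_\ell\|_{\rm F}^2}{q_\ell+1}\le\frac{AnJ\mu_\ell^{-\gamma}}{q2^{-\ell\gamma/2}}\le\Lambda_\ell.$$
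At $(F,Q^*)$, the first two quantities in $\Psi$ have bounded means by Lemma A.1. The third is at most one. The fourth is at most $3/2+2\zeta$ by (A.13). Hence $E\hat\Psi\le C$.

Suppose $\hat Q_\ell\ne\Delta_\ell$. Then also $Q_\ell^*\ne\Delta_\ell$, because the ranks agree. A unit vector in the range of $\Delta_\ell-Q^*_\ell$ shows that $\hat\sigma_\ell\le\operatorname{tr}\Sigma_u+(3/2+\zeta)\Lambda_\ell$. The fourth quantity in $\Psi$ and (A.13) now give
$$\tfrac12\|F(\Delta_\ell-\hat Q_\ell)\|^2\le(\hat\Psi+\tfrac32+2\zeta)\Lambda_\ell.$$
This is trivial when $\hat Q_\ell=\Delta_\ell$. Combining it with the third quantity in $\Psi$, we obtain
$$E\|(\hat G-F)(\Delta_\ell-\hat Q_\ell)\|^2\le C\Lambda_\ell.\tag{A.14}$$

*Step 6: portfolios with $k\le k_1$.* Write $\hat F-F=(\hat G-F)+(Y-\hat G)\hat Q$. We have $T(\hat G-F)\le2\hat\Psi+2T(U)$. With (A.2) and the second quantity in $\Psi$, this gives
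$$E\|\tau_S'(\hat F-F)\|^2\le C(m_k+q+h_k).$$
Here $q\le tm_k$. By (A.1) and (A.12),
$$h_k=tm_k\Big(\frac k{k_1}\Big)^\nu\Big(\log\frac{k_1}k+\log\frac{eJ}{k_1}\Big)\le Ctm_k\log(et).$$

*Step 7: portfolios with $k>k_1$.* Put $m=m_kt^{-1/\gamma}$. By (A.1), $J_*<m\le\bar m$ and $tm_k>k_1$. Now write
$$\hat F-F=U\hat Q+(\hat G-F)(I-\hat Q).$$
Since $\hat Q\preceq P_{\bar m}$, the first term satisfies $E\|\tau_S'U\hat Q\|^2\le\bar m\le k_1\le tm_k$.

For the second term, use the orthogonal decomposition
$$I-\hat Q=\sum_\ell(\Delta_\ell-\hat Q_\ell)+(I-P_{\bar m}).$$
The last projection and those with $\mu_\ell\ge m$ sum to a projection dominated by $I-P_m$. By (A.2), they contribute at most $4Aknm^{-\gamma}=4Atm_k$. By (A.14), the remaining ones contribute in expectation at most
$$C\sum_{\mu_\ell<m}\Lambda_\ell\le C\big(nJq^{-1-\gamma}+\sqrt{mJ}\big).$$
They are present only if $m>q$, and then $m>q_*$. Using $J=q_*t^{2/\nu}$ and $tm_k=t^{1/\nu}m$, we get
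$$\sqrt{mJ}=t^{1/\nu}\sqrt{mq_*}\le tm_k,\qquad nJq^{-1-\gamma}=q_*t^{2/\nu-1-\gamma}\le tm_k.$$
The last inequality uses $1/\nu\le1+\gamma$, which holds because $\gamma\ge1$.

Steps 6 and 7 give $\rho(\hat F)\le Ct\log(et)$. **Q.E.D.**

### A.6 Additive Models and Implementation

**Proof of Corollary 2.** The function class enters the proofs only through Lemmas 1 and A.2. In Lemma 1, use sums of univariate piecewise polynomials on $2^l$ intervals. These spaces are nested, have dimension at most $d\beta2^l$, and give squared approximation error at most $Cn2^{-2l\beta}$. In Lemma A.2, use $\lceil m\rceil$ bumps in the first factor, whose marginal density is bounded away from zero and infinity. Both lemmas then hold with $\gamma=2\beta$. **Q.E.D.**

**Proof of Theorem 4.** (i) For $|S|=k$ we have $\tau_S'N_k\tau_S\le k\|N_k\|_\infty$. Every feasible point of (3) therefore satisfies
$$\|\tau_S'(Y-G)P_{m_k}\|^2\le2\lambda m_k.$$
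As for (1), this shows that the minimum is attained. Let $\lambda_0$ be the smallest feasible $\lambda$ when $G=F$. The optimal value is at most $\lambda_0$, so the triangle inequality and (A.2) give
$$\Gamma(\hat F^{\rm sdp})\le8\lambda_0+4A.$$
It remains to show that $E\lambda_0\le C$.

For those $k$ with $m_k\ge J$, take $N_k=0$. The constraint becomes $\lambda\ge\|UP_{m_k}\|^2/m_k$. By (A.4), the maximum of these ratios exceeds $(2+z)^2$ with probability at most $Je^{-z^2J/2}$. Its mean is therefore bounded.

For those $k$ with $m_k<J$, we have $m_k<n$ and $k=m_k^{1+\gamma}/n$. The hypothesis on $J$ gives
$$k^2\log n=m_k\,\frac{m_k^{2\gamma+1}\log n}{n^2}\le m_k.$$
Take $N_k=UP_{m_k}U'-\lfloor m_k\rfloor\Sigma_u$. Both constraints then hold as soon as
$$\lambda\ge\max\Big\{1,\frac{\|N_k\|_\infty}{\sqrt{m_k\log n}}\Big\}.$$
Each entry of $N_k$ is a sum of $\lfloor m_k\rfloor$ independent centered variables with bounded subexponential norm. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), it exceeds $x$ in absolute value with probability at most $2\exp(-c\min\{x^2/m_k,x\})$.

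There are at most $n^3$ entries in total, and $m_k\ge\log n$. For $z\ge1$, the largest of the ratios therefore exceeds $z$ with probability at most $2n^{3-cz}$. Its mean is bounded as well.

(ii) Take $k=\lceil\sqrt{KJ}\rceil\le J$. Then $m_k/m_1\to\infty$, and
$$\frac J{m_k}\ge\max\Big\{\frac Jn,\Big(\frac{J^{2\gamma+1}}{4Kn^2}\Big)^{(1-\nu)/2}\Big\}\to\infty.$$
Fix $t\ge1$, and apply the polynomial case of Lemma A.3 with $m=m_kt^{-1/\gamma}$. The second term in (A.6) is at least $t$, while the first and third diverge. Hence $\liminf\rho(\hat F)\ge ct$ for every $t$. **Q.E.D.**
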